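\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bK}{\mathbf K}
\newcommand{\eps}{\varepsilon}
\newcommand{\convdist}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\medskip\noindent\textsl{#1:}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}
\title{Partially linear models on Riemannian manifolds with adaptively chosen covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model $y_i=x_i\T\beta+g(t_i)+\eps_i$, where $t_i$ lies in a compact part of a $d$-dimensional Riemannian manifold and may depend in any way on the earlier observations. We construct estimators of $\beta$ that have the normal limit known for independent samples. They need no design density, stationarity, mixing or choice of bandwidth. It suffices that either $g$ or the regression of $x$ on $t$ has more than $d/2$ derivatives. We prove that this threshold is exact: at or below it, no estimator has such a limit uniformly, even with Gaussian errors and a known design rule. For $C^2$ functions the limit is therefore attainable precisely when $d\le3$, and for $d\ge5$ the minimax rate is $n^{-4/(d+4)}$ up to a logarithm.
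\end{abstract}

\noindent{\em Key words and phrases:} Adaptive design, Martingales, Minimax lower bounds, Partially linear models, Riemannian manifolds.

\section{Introduction}

Since \cite{eng}, \cite{rob} and \cite{sp}, partially linear models have been a standard way to estimate an effect $\beta$ while adjusting for a covariate $t$ through an unknown function $g$. Directions, rotations and shapes give covariates on a Riemannian manifold. For that case, Gonz\'alez-Manteiga, Henry and Rodriguez \cite{ghr} showed that a kernel estimator satisfies
\begin{equation}\label{clt}
\sqrt n(\widehat\beta-\beta)\convdist N(0,\sigma^2\Sigma^{-1}),
\end{equation}
where $\sigma^2$ is the error variance and $\Sigma$ is the covariance of $x-\phi(t)$, with $\phi(t)=E(x|t)$. They assume an i.i.d.\ sample, a design density bounded above and below, and $C^2$ smoothness of both $g$ and $\phi$. Their bandwidth must satisfy $nh^4\to0$ and $nh^d/\log n\to\infty$, which forces $d\le3$. A robust version is given in \cite{hr}.

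For independent Euclidean data more is known. If $g$ and $\phi$ have $s$ and $s'$ derivatives, series estimators satisfy (\ref{clt}) when $s+s'>d/2$ \cite{dn}, and \cite{robins} proves lower bounds with this threshold for related functionals. Balancing weights remove the need for a rate for $\phi$ when $g$ lies in a small class; see \cite{hw} and, recently, \cite{gycf} and \cite{gu}. In all these works the design is not influenced by the errors. This fails in time series with feedback and in sequential experiments. The results we know for such data ask for something in exchange, such as stationarity with a mixing rate \cite{fl} or known assignment probabilities \cite{lkw}.

Our aim is to find exactly when (\ref{clt}) survives if nothing is assumed about how the points $t_i$ are generated. The answer is
$$\max(s,s')>d/2 .$$
The sufficiency part recovers the limit of \cite{ghr}, for a new estimator, without independence, without a density and without smoothness of $\phi$. The necessity part shows that feedback has a real cost. For $C^2$ functions in dimensions $5$, $6$ and $7$, the root-$n$ rate is available with independent data and is lost with an adaptive design. We do not improve the threshold $s+s'>d/2$ for independent samples.

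Several ingredients have earlier sources. Predictable weights that nearly balance the design were used for finite-dimensional linear models in \cite{dmst}, and online balancing against a kernel class is the idea of defensive forecasting \cite{vovk}. Our quadratic potential goes back to \cite{lw}, and the determinant bound follows \cite{vkp}. The lower bound combines the device of hiding a change of variance in a random mean \cite{wbcl} with the orthogonal move of balancing games \cite{spencer}. A different cost of adaptivity in kernel regression is shown in \cite{lat}. To our knowledge the estimators and the threshold are new.

Section \ref{est} defines the estimators. Section \ref{asymp} states the limit theorem and its converse. Section \ref{ex} discusses the smoothing parameter and some examples. The Appendix contains the proofs.

\section{Estimators}\label{est}
\subsection{Model and estimators}

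Let $M$ be a smooth Riemannian manifold of dimension $d$ and $M_0\subset M$ a compact set. The observations $(y_i,x_i,t_i)\in\R\times\R^p\times M_0$ are adapted to a filtration $(\cF_i)$ and satisfy
\begin{equation}\label{model}
y_i=x_i\T\beta+g(t_i)+\eps_i,\qquad x_i=\phi(t_i)+\eta_i,\qquad 1\le i\le n,
\end{equation}
with $\phi=(\phi_1,\dots,\phi_p)\T$. Put $\cH_i=\cF_{i-1}\vee\sigma(t_i)$ and $\cG_i=\cH_i\vee\sigma(x_i)$. Let $X$ and $\eta$ be the matrices with rows $x_i\T$ and $\eta_i\T$, and let $y$ and $\eps$ be the vectors of responses and errors. For a function $f$ write $\bff=(f(t_1),\dots,f(t_n))\T$. Euclidean, Frobenius and $\ell^2$ norms are all denoted by $|\cdot|$.

The next subsection defines two $n\times n$ smoothing matrices. The matrix $H$ fits the whole sample. The lower triangular matrix $T$ gives the fit at $t_i$ based on the first $i$ observations. Set
$$L=(I+\sqrt n\,T)^{-1},\qquad W=LX,$$
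and define
\begin{equation}\label{estim}
\widehat\beta=\{W\T(I-H)X\}^{-1}W\T(I-H)y,\qquad
\widetilde\beta=\{X\T(I-H)W\}^{-1}X\T(I-H)Ly ,
\end{equation}
with value $0$ if the matrix is singular. The first estimator is meant for smooth $g$ and the second for smooth $\phi$.

The rows $w_i\T$ of $W$ are computed recursively from $w_i=x_i-\sqrt n\sum_{j\le i}T_{ij}w_j$. Thus any smooth pattern left in the weights is amplified and subtracted at once. This makes $W$ nearly orthogonal to smooth functions of $t$ along every sequence of points. At the same time $w_i$ is $\cG_i$-measurable, so $W\T\eps$ remains a martingale.

\subsection{Nonparametric smoothers on the manifold}
\subsubsection{Preliminaries}

Choose finitely many rescaled normal charts $\psi_l$, each onto the ball $B(0,3)\subset(-\pi,\pi)^d$, and a partition of $M_0$ into Borel sets $A_l\subset\psi_l^{-1}(B(0,1))$. For $s>0$ let $\|f\|_{C^s}$ be the largest of the usual H\"older norms of $f\circ\psi_l^{-1}$ on $B(0,2)$. We write $f\in C^s$ if it is finite. A function of class $C^s$ near $M_0$ has this property after multiplication by a cutoff.

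For $\nu\in\mathbb Z^d$ put
$$\omega_\nu=c_0\,(e+|\nu|)^{-d/2}\{\log(e+|\nu|)\}^{-2},$$
with $c_0$ such that $\sum_\nu\omega_\nu^2=1$. Define $k:M_0\to\ell^2$ by
$$k(t)=\big(1_{A_l}(t)\,\omega_\nu\cos(\nu\T\psi_l(t)),\ 1_{A_l}(t)\,\omega_\nu\sin(\nu\T\psi_l(t))\big)_{l,\nu}.$$
Then $|k(t)|=1$.

\subsubsection{The smoothers}

Let $\lambda=\sqrt n/\log n$, $k_i=k(t_i)$ and $V_i=\lambda I+\sum_{j\le i}k_jk_j\T$. Define
$$H_{ij}=k_i\T V_n^{-1}k_j,\qquad T_{ij}=k_i\T V_i^{-1}k_j\,1\{j\le i\},\qquad \ell_i=T_{ii}.$$
If $\bK=(k_i\T k_j)$ is the Gram matrix, then $H=\bK(\bK+\lambda I)^{-1}$ is the kernel ridge smoother. Hence $0\le H\le I$ and
\begin{equation}\label{ridge}
u\T(I-H)u=\min_\gamma\Big\{\sum_i(u_i-\gamma\T k_i)^2+\lambda|\gamma|^2\Big\}.
\end{equation}
The $i$th rows of $T$ and $L$ depend only on $t_1,\dots,t_i$, and $L_{ii}=(1+\sqrt n\,\ell_i)^{-1}$.

\section{Asymptotic behavior}\label{asymp}

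We use the following conditions. The letters $C$ and $c$ denote positive constants that do not depend on $n$.

\begin{enumerate}
\item[$A1.$] $E(\eps_i|\cG_i)=0$, $E(\eps_i^2|\cG_i)=\sigma^2>0$ and $E(|\eps_i|^3|\cG_i)\le C$.
\item[$A2.$] Each of $g,\phi_1,\dots,\phi_p$ is continuous on $M_0$. If the $t_i$ have a common law, square integrability under that law is enough.
\item[$A3.$] $E|\eta_i|^3\le C$, and $n^{-1}\eta\T\eta$ converges in probability to a positive definite matrix $\Sigma$.
\item[$A4.$] $\displaystyle\lim_{b\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=b+1}^nE\big|E(\eta_i\,|\,t_i,\cF_{i-b})\big|=0$.
\end{enumerate}

\head{Remark 3.1.} When $g$ and $\phi$ are continuous, these conditions concern only the errors. Condition $A4$ holds if $E(\eta_i|\cH_i)=0$. It also allows serial correlation in $\eta_i$, and it asks for no rate.

\head{Theorem 3.1.} {\sl Assume $A1$ to $A4$ and let $s>d/2$.
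\begin{enumerate}
\item[(a)] If $g\in C^s$, then $\sqrt n(\widehat\beta-\beta)\convdist N(0,\sigma^2\Sigma^{-1})$.
\item[(b)] If $\phi_1,\dots,\phi_p\in C^s$, $E(\eta_i|\cH_i)=0$ and $E(|\eta_i|^2|\cH_i)\le C$, then $\sqrt n(\widetilde\beta-\beta)\convdist N(0,\sigma^2\Sigma^{-1})$.
\end{enumerate}
In both cases $n^{-1}W\T W\to\Sigma$ and $n^{-1}|(I-H)(y-X\check\beta)|^2\to\sigma^2$ in probability, where $\check\beta$ is the estimator concerned. The law of the data may depend on $n$, provided that $\sigma^2$, $\Sigma$ and the constants do not, the $C^s$ norms stay bounded, and $g$ and the $\phi_j$ stay in a compact subset of $C(M_0)$.}

\head{Remark 3.2.} The estimators do not depend on $s$, and the variance estimates give Wald tests and confidence regions. For the root-$n$ rate alone, even the model for $x_i$ can be dropped.

\head{Proposition 3.1.} {\sl Assume the first equation in (\ref{model}), $A1$, $E|x_i|^2\le C$ and $g\in C^s$ with $s>d/2$. Put $\zeta_i=x_i-E(x_i|\cH_i)$. Suppose that $E(|\zeta_i|^2|\cH_i)\le C$ and that $n^{-1}\sum_i\zeta_i\zeta_i\T\ge cI$ with probability tending to one. Then $\widehat\beta-\beta=O_p(n^{-1/2})$.}

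\medskip
For the converse, suppose that $M_0$ has nonempty interior and fix $s,s',D>0$. Let $\cP_n(s,s')$ be the set of models (\ref{model}) in which
\begin{itemize}
\item $p=1$, $|\beta|\le1$, $\|g\|_{C^s}\le D$ and $\|\phi\|_{C^{s'}}\le D$;
\item the pairs $(\eps_i,\eta_i)$ are i.i.d.\ standard normal vectors;
\item each $t_i\in M_0$ is a Borel function of the earlier observations.
\end{itemize}

\head{Theorem 3.2.} {\sl There exist estimators $\check\beta_n$ and a continuous distribution function $G$ with
\begin{equation}\label{unif}
\sup_{P\in\cP_n(s,s')}\ \sup_{z}\big|P\{\sqrt n(\check\beta_n-\beta)\le z\}-G(z)\big|\to0
\end{equation}
if and only if $\max(s,s')>d/2$. In that case one of the estimators (\ref{estim}) satisfies (\ref{unif}) with $G$ standard normal. If $\max(s,s')<d/2$, then for every $h>0$
$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\cP_n(s,s')}P\{\sqrt n|\check\beta-\beta|\ge h\}\ge\tfrac12 .$$}

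\head{Theorem 3.3.} {\sl Let $d\ge3$, $s<d/2$ and $r_n=n^{-2s/(2s+d)}$. For some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\cP_n(s,s)}P\{|\check\beta-\beta|\ge c\,r_n(\log n)^{-d/(2s+d)}\}\ge\tfrac12 .$$
Moreover, there is an estimator whose error is $O_p(r_n(\log n)^{2s/(2s+d)})$ uniformly on $\cP_n(s,s)$.}

\head{Remark 3.3.} Each lower bound uses a single design rule, so it holds even if that rule is known. For $s=s'=2$, the smoothness assumed in \cite{ghr}, the uniform limit exists exactly when $d\le3$. Below the threshold, we do not determine the minimax rate when $s\ne s'$ or $d\le2$.

\section{Smoothing parameter and examples}\label{ex}
\subsection{Selection of the smoothing parameter}

The proof of Theorem 3.1 uses the value of $\lambda$ only through the relations $\lambda\to\infty$, $\lambda=o(\sqrt n)$ and $\Gamma_n=o(\lambda)$, where $\Gamma_n$ is a deterministic bound for $\sum_i\ell_i$. Our choice works for all $s>d/2$ at once. The price is that the standardized remainder in (\ref{expan}) below is only $O_p((\log n)^{-1/2})$. If $s$ is known, one can take $\omega_\nu\propto(e+|\nu|)^{-r}$ with $d/2<r<s$, and $\lambda=n^{1/2-a}$ with $a>0$ small. The same proof then makes this remainder $O_p(n^{-a/2})$. We have not studied the estimators numerically.

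\subsection{Examples}

\noindent\textbf{Independent samples.} In the setting of \cite{ghr}, with the covariate in $M_0$, the assumptions on the errors give $A1$, $A3$ and $A4$. Since $d\le3$ there, Theorem 3.1(a) applies with $s=2$.

\medskip\noindent\textbf{Time series.} The application in \cite{ghr} has lagged responses among the covariates, and the series was subsampled to avoid dependence. Suppose instead that the data are stationary and absolutely regular, with mixing coefficients $\pi_b\to0$ at any speed. Take the natural filtration and $\phi=E(x|t)$, and assume $E|x|^3<\infty$ and $\Sigma=E\eta_1\eta_1\T>0$. Then $A3$ follows from the ergodic theorem.

To check $A4$, let $F$ be a function of $t_i$ and the past up to time $i-b$, with $|F|\le1$. The mean of $\eta_{ij}F$ would vanish if $(x_i,t_i)$ were independent of that past. Hence it is at most $2A\pi_b+2E(|\eta_1|1\{|\eta_1|>A\})$ for every $A>0$, and $A4$ follows. So (\ref{clt}) holds under $A1$ for $g\in C^s$, $s>d/2$, with lagged responses allowed in both $x_i$ and $t_i$.

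\medskip\noindent\textbf{Sequential experiments.} An instrument may be pointed in a direction $t_i$ on the sphere that is computed from its earlier readings. Theorem 3.1 covers every such rule. If $x_i$ is also assigned adaptively and retains some randomization, Proposition 3.1 gives the root-$n$ rate without knowledge of the assignment probabilities.

\appendix
\section{Appendix}

\head{Lemma A.1.} {\sl (i) If $s>d/2$ and $f\in C^s$, then $f=\gamma\T k$ on $M_0$ for some $\gamma$ with $|\gamma|\le C\|f\|_{C^s}$. (ii) For all $t_1,\dots,t_n\in M_0$, we have $\ell_i\le1/\lambda$ and $\sum_i\ell_i\le\Gamma_n:=C\sqrt n/(\log n)^2$.}

\pf{Proof of Lemma A.1} (i) Multiply $f\circ\psi_l^{-1}$ by a smooth cutoff that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. For $d/2<r<s$, the product has norm at most $C\|f\|_{C^s}$ in the periodic Sobolev space of order $r$. Its Fourier series converges absolutely, and $\omega_\nu^{-1}\le C(1+|\nu|)^r$. This gives $\gamma$.

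(ii) The first bound follows from $V_i\ge\lambda I$. Passing from $i-1$ to $i$ points multiplies $\det(I+\bK/\lambda)$ by $1+k_i\T V_{i-1}^{-1}k_i=(1-\ell_i)^{-1}$. Hence
\begin{equation}\label{logdet}
\sum_i\ell_i\le\log\det(I+\bK/\lambda).
\end{equation}
Write $\bK=\bK_1+\bK_2$, where $\bK_1$ collects the frequencies $|\nu|\le R$. Then $\bK_1$ has rank at most $CR^d$ and norm at most $n$, while $\operatorname{tr}\bK_2\le Cn(\log R)^{-3}$. By concavity of $\log\det$, the right side of (\ref{logdet}) is at most
$$\log\det(I+\bK_1/\lambda)+\operatorname{tr}\bK_2/\lambda\le CR^d\log n+C\sqrt n\,(\log n)(\log R)^{-3}.$$
Take $R=n^{1/(4d)}$.\fin

\head{Lemma A.2.} {\sl The following hold for any bounded map $k$ and any $\lambda>0$. For $w\in\R^n$ and $f=\gamma\T k$,
\begin{gather}
w\T Hw\le\sum_i\Big(\ell_iw_i^2+2w_i\sum_{j<i}T_{ij}w_j\Big)\le2\,w\T Tw,\label{pot}\\
|w\T(I-H)\bff|^2\le\lambda|\gamma|^2\,w\T Hw,\qquad |w\T\bff|^2\le(\lambda|\gamma|^2+|\bff|^2)\,w\T Hw.\label{bal}
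\end{gather}
If $w=Lu$, then
\begin{equation}\label{pass}
|w|^2\le u\T w,\qquad w\T Hw\le|u|^2/(2\sqrt n).
\end{equation}
In particular $|w|\le|u|$ and $|u-w|^2\le u\T(u-w)$.}

\pf{Proof of Lemma A.2} Put $S_i=\sum_{j\le i}w_jk_j$ and $\Phi_i=S_i\T V_i^{-1}S_i$, so that $\Phi_n=w\T Hw$. Since $V_i^{-1}\le V_{i-1}^{-1}$,
$$\Phi_i\le\Phi_{i-1}+2w_i\,k_i\T V_i^{-1}S_{i-1}+\ell_iw_i^2 .$$
Summing gives (\ref{pot}). Next, $w\T\bff=S_n\T\gamma$ and $w\T(I-H)\bff=\lambda S_n\T V_n^{-1}\gamma$. Cauchy--Schwarz gives (\ref{bal}), because $\gamma\T V_n^{-1}\gamma\le|\gamma|^2/\lambda$ and $\gamma\T V_n\gamma=\lambda|\gamma|^2+|\bff|^2$. Finally, if $u=w+\sqrt n\,Tw$, then (\ref{pot}) gives
$$\tfrac12\sqrt n\,w\T Hw\le u\T w-|w|^2\le|u|^2/4 ,$$
which is (\ref{pass}).\fin

\head{Lemma A.3.} {\sl Let $(e_i)$ be real and adapted, with $E(e_i|\cH_i)=0$ and $E(e_i^2|\cH_i)\le C$. Then $E(e\T He)\le C\,E\sum_i\ell_i$. If $f\in C^s$ with $s>d/2$, and $u$ is any random vector with $E|u|^2=O(n)$, then
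\begin{equation}\label{expan}
(Lu)\T(I-H)(\bff+e)=(Lu)\T e+O_p\big(\sqrt{n/\log n}\big).
\end{equation}}

\pf{Proof of Lemma A.3} Take expectations in (\ref{pot}). The cross terms vanish because $\sum_{j<i}T_{ij}e_j$ is $\cH_i$-measurable, and this proves the first claim. Put $w=Lu$, so that $w\T Hw=O_p(\sqrt n)$ by (\ref{pass}). By Lemma A.1 and (\ref{bal}),
$$|w\T(I-H)\bff|+|w\T He|\le(w\T Hw)^{1/2}\{C\sqrt\lambda+(e\T He)^{1/2}\}=O_p\big(n^{1/4}\sqrt{\lambda+\Gamma_n}\big).$$
This is (\ref{expan}).\fin

\head{Lemma A.4.} {\sl (i) Let $f$ be as in $A2$ and let $E|u|^2=O(n)$. Then $E|\bff\T Lu|$, $E|L\bff|^2$ and $E|(I-H)\bff|^2$ are $o(n)$. (ii) Let $(e_i)$ be real and adapted, with $E|e_i|^3\le C$, and suppose that it satisfies $A4$ in place of $\eta_i$. Then $E|Le-e|^2=o(n)$.}

\pf{Proof of Lemma A.4} (i) Fix $\delta>0$. Smooth functions are dense in $C(M_0)$, and in $L^2$ of any law on $M_0$. So by Lemma A.1, $f=\gamma\T k+r$ with $|\gamma|\le C_\delta$ and $E\sum_ir(t_i)^2\le\delta^2n$. The constant $C_\delta$ can be taken uniform on a compact subset of $C(M_0)$. By (\ref{bal}) and (\ref{pass}),
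$$E|\bff\T Lu|\le C\delta n+CC_\delta\,n^{3/4}.$$
This proves the first claim. The second follows from it, since $|L\bff|^2\le\bff\T L\bff$. For the third, (\ref{ridge}) gives $E|(I-H)\bff|^2\le\delta^2n+\lambda C_\delta^2$.

(ii) Put $w=Le$ and $v=e-w$. By Lemma A.2, $|v|^2\le e\T v$, and both $|v|$ and $|w|$ are at most $|e|$. With $S_j$ as above and $\vartheta_j=V_j^{-1}S_j$, we have $v_i=\sqrt n\,k_i\T\vartheta_i$. Fix $b$, and for $i>b$ let $v_i'=\sqrt n\,k_i\T\vartheta_{i-b}$. This is a function of $t_i$ and $\cF_{i-b}$.

We first compare $v_i'$ with $v_i$. From $V_j\vartheta_j=S_j$ we get
$$\vartheta_j-\vartheta_{j-1}=V_{j-1}^{-1}k_j\,(w_j-v_j/\sqrt n).$$
Let $n$ be so large that $\lambda\ge b$. For $i-b<j\le i$ we then have $V_j\le V_i\le2V_{j-1}$, so
$$|k_i\T V_{j-1}^{-1}k_j|\le2\sqrt{\ell_i\ell_j}\le2\sqrt{\ell_i/\lambda}.$$
Summing over $j$ and $i$, and using Cauchy--Schwarz,
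\begin{equation}\label{lag}
E\sum_{i>b}|v_i-v_i'|\le4b\sqrt{n\Gamma_n/\lambda}\;E|e|=o(n).
\end{equation}

Let $[\cdot]$ denote truncation to $[-A,A]$, and write
$$e\T v=\sum_ie_i(v_i-[v_i])+\sum_{i\le b}e_i[v_i]+\sum_{i>b}e_i([v_i]-[v_i'])+\sum_{i>b}e_i[v_i'] .$$
By H\"older's inequality, the first sum has mean at most
$$\Big(\sum_iE|e_i|^3\Big)^{1/3}\big(A^{-1/2}E|v|^2\big)^{2/3}\le CnA^{-1/3}.$$
The second has bounded mean. The third has mean $o(n)$ by Cauchy--Schwarz and (\ref{lag}), since $([v_i]-[v_i'])^2\le2A|v_i-v_i'|$. The fourth has mean at most $A\sum_{i>b}E|E(e_i|t_i,\cF_{i-b})|$. Divide by $n$, and let $n\to\infty$, then $b\to\infty$, then $A\to\infty$.\fin

\pf{Proof of Theorem 3.1} We have $E|X|^2=O(n)$. Lemma A.4, applied to each column, gives $E|W-\eta|^2=o(n)$ and $\sum_iw_i\phi(t_i)\T=o_p(n)$. Hence $W\T W/n$ and $W\T X/n$ both tend to $\Sigma$ in probability. By (\ref{pass}),
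\begin{equation}\label{whx}
|W\T HX|\le|H^{1/2}W|\,|X|=O_p(n^{3/4}).
\end{equation}
So the matrices inverted in (\ref{estim}), which are transposes of each other, equal $n(\Sigma+o_p(1))$.

The terms $\eta_i\eps_i$ are martingale differences for the filtration $(\cG_{i+1})$. Their average conditional covariance tends to $\sigma^2\Sigma$, and their third moments are bounded. The martingale central limit theorem \cite[Corollary 3.1]{hh} gives $n^{-1/2}\eta\T\eps\convdist N(0,\sigma^2\Sigma)$. It remains to show that the numerator of each estimation error is $\eta\T\eps+o_p(\sqrt n)$.

(a) The numerator is $W\T(I-H)(\bg+\eps)$, which equals $W\T\eps+o_p(\sqrt n)$ by (\ref{expan}). Since $w_i-\eta_i$ is $\cG_i$-measurable,
$$E|(W-\eta)\T\eps|^2=\sigma^2E|W-\eta|^2=o(n).$$

(b) Put $u=\bg+\eps$. The numerator is $X\T(I-H)Lu$. Applying (\ref{expan}) with $f=\phi_j$ and $e_i=\eta_{ij}$ shows that it equals $\eta\T Lu+o_p(\sqrt n)$. Let $\delta=Lu-\eps$, so that $E|\delta|^2=o(n)$ by Lemma A.4. Because $L$ is lower triangular, $\delta_i=a_i\eps_i+q_i$ with $a_i$ and $q_i$ both $\cH_i$-measurable. Therefore $E(\eta_i\delta_i|\cH_i)=0$ and
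$$E(|\eta_i|^2\delta_i^2|\cH_i)=E(|\eta_i|^2|\cH_i)\,(a_i^2\sigma^2+q_i^2)\le C\,E(\delta_i^2|\cH_i).$$
Hence $E|\eta\T\delta|^2=o(n)$.

Finally,
$$(I-H)(y-X\check\beta)=\eps-H\eps+(I-H)\bg+(I-H)X(\beta-\check\beta).$$
The last three terms have norm $o_p(\sqrt n)$, by Lemmas A.3 and A.4 and the consistency of $\check\beta$. Also $|\eps|^2/n\to\sigma^2$, because the martingale differences $\eps_i^2-\sigma^2$ are bounded in $L^{3/2}$. No step uses that the law is fixed in $n$.\fin

\pf{Proof of Proposition 3.1} We have $w_i=L_{ii}\zeta_i+q_i$, where $q_i=E(w_i|\cH_i)$ and $\sum_iE|q_i|^2\le E|X|^2=O(n)$. Thus
$$W\T W\ge\sum_i\zeta_i\zeta_i\T-\sum_i(1-L_{ii}^2)\zeta_i\zeta_i\T+\sum_iL_{ii}(\zeta_iq_i\T+q_i\zeta_i\T).$$
Since $1-L_{ii}^2\le2\sqrt n\,\ell_i$, the second sum is $O_p(\sqrt n\,\Gamma_n)=o_p(n)$. The third is a martingale of order $O_p(\sqrt n)$. By (\ref{pass}), $a\T W\T Xa\ge|Wa|^2$ for all $a\in\R^p$. With (\ref{whx}), the least singular value of $W\T(I-H)X$ is therefore at least $(c-o_p(1))n$. By (\ref{expan}), the numerator is $W\T\eps+o_p(\sqrt n)=O_p(\sqrt n)$.\fin

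\head{The construction for the lower bounds.} Let $\bar s=\max(s,s')\le d/2$. We need a map $\kappa:\R^d\to\R^3$ of class $C^{\bar s}$, supported in the unit ball, whose image contains the unit sphere. Let $\chi$ be a smooth cutoff, supported in the open unit ball and equal to $1$ on $|u|\le1/2$.
\begin{itemize}
\item For $d\ge3$, take $\kappa(u)=4\chi(u)(u_1,u_2,u_3)$. Its image contains the whole ball of radius $2$.
\item For $d=2$, take $\chi(u)$ times the point of the sphere with longitude $10u_1$ and latitude $10u_2$.
\item For $d=1$, compose the last map with Hilbert's curve from $[-1,1]$ onto $[-1,1]^2$. This curve is H\"older of order $1/2$ and has its ends at corners of the square.
\end{itemize}
Fix a Borel right inverse of $\kappa$ on its image.

In a fixed coordinate cube in the interior of $M_0$, place $N$ disjoint balls with centers $c_j$ and radius $\rho=cN^{-1/d}$. For $\xi=(\xi_1,\dots,\xi_N)\in(\R^3)^N$, put $f_\xi(u)=\sum_j\xi_j\T\kappa((u-c_j)/\rho)$. Then
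\begin{equation}\label{norm}
\max\{\|f_\xi\|_{C^s},\|f_\xi\|_{C^{s'}}\}\le CN^{\bar s/d}\max_j|\xi_j| .
\end{equation}
By \emph{playing} $v$ in ball $j$ we mean choosing $t_i$ with $\kappa((t_i-c_j)/\rho)=v$, so that $f_\xi(t_i)=\xi_j\T v$.

Let $0<\theta\le1/8$ and put
$$a=\sqrt{1+\theta^2},\qquad r=\theta/a,\qquad \tau^2=\frac{2r}{1+r}\le2\theta .$$
The two hypotheses $H_\pm$ are
$$\beta=\pm\theta,\qquad\phi=\sqrt{(1+r)/2}\;f_\xi,\qquad g=\mp(a+\theta)\phi .$$
Both $\phi$ and $g$ are multiples of $f_\xi$ by factors of size at most $2$. Define the observable variables
$$z_i^\pm=(x_i\pm y_i/a)/\sqrt{2(1+r)} .$$
The noise in $(x_i,y_i/a)$ has unit variances and correlation $\pm r$, and the mean of $y_i/a$ is $\mp\phi(t_i)$. So under $H_\pm$, given $\xi$ and the past,
\begin{equation}\label{two}
z_i^\pm\sim N(0,1)\quad\text{and}\quad z_i^\mp\sim N(f_\xi(t_i),1-\tau^2),\quad\text{independently.}
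\end{equation}

Give the $\xi_j$ independent priors with a common law. The design visits the balls in turn, $m=\lceil n/N\rceil$ times each, and stops after $n$ observations. Before a visit to ball $j$, it computes the posterior means $\mu_+$ and $\mu_-$ of $\xi_j$ under $H_+$ and $H_-$. It then plays a nonzero vector
$$v\perp\mu_+,\ \mu_- ,$$
whose direction is selected by Gram--Schmidt and whose length is specified below. Such a vector exists because we are in $\R^3$. This is one Borel rule, the same under both hypotheses, and it uses only the earlier data from the current ball.

Let $\bar P_\pm$ be the laws of the data after averaging over the prior. Let $Q$ be the law, under the same rule, when all the $z_i^\pm$ are i.i.d.\ $N(0,1)$. Write $\mathrm{TV}$ for total variation distance.

\head{Lemma A.5.} {\sl (i) If $\xi_j$ is uniform on $\{-\tau,\tau\}^3$ and $|v|=1$ at each visit, then $\mathrm{TV}(\bar P_+,\bar P_-)^2\le Cnm\theta^3$. (ii) If $d\ge3$, $\xi_j\sim N(0,\tau^2I)$ and $m\tau^2\le3/8$, then the lengths can be chosen so that $\bar P_+=\bar P_-$.}

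\pf{Proof of Lemma A.5} By symmetry it suffices to compare $\bar P_+$ with $Q$. Given the past, (\ref{two}) shows that $z_i^+$ is standard normal and independent of $z_i^-$, and that $z_i^-$ is distributed as
$$\tau U+\sqrt{1-\tau^2}\,Z .$$
Here $Z\sim N(0,1)$, and $U=\xi_j\T v/\tau$ is drawn independently from the posterior. Write $E_i$ for the posterior expectation. The choice of $v$ gives $E_iU=0$.

(i) Here $U^2\le3$. Let $h_q$ be the orthonormal Hermite polynomials. The conditional mean of $h_q(z_i^-)$ is $\tau^qE_ih_q(U)$. By Parseval's identity, the chi-square divergence of the conditional law of $z_i^-$ from $N(0,1)$ is
$$\chi_i^2=\sum_{q\ge1}\tau^{2q}\{E_ih_q(U)\}^2 .$$
The term $q=1$ is zero. Mehler's formula gives $\sum_q2^{-q}h_q(u)^2=(2/\sqrt3)e^{u^2/3}$, which is at most $4$ for $u^2\le3$. Since $\tau^2\le1/4$, it follows that
$$\chi_i^2\le\tfrac12\tau^4(E_iU^2-1)^2+64\tau^6 .$$

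For every unit vector $v$, the prior mean of $(\xi_j\T v/\tau)^2$ is $1$. Hence $|E_iU^2-1|\le3\Delta_i$, where $\Delta_i$ is the total variation distance between the posterior and the prior. By Pinsker's inequality, $2E\Delta_i^2$ is at most the mutual information between $\xi_j$ and the earlier data from ball $j$. That information is at most the average Kullback--Leibler divergence of the law of those data given $\xi_j$ from their law when $\xi_j=0$. By the chain rule, this divergence is at most $3m\tau^2/\{2(1-\tau^2)\}\le2m\tau^2$.

So $E\Delta_i^2\le m\tau^2$ and $E\chi_i^2\le70\,m\tau^6$. The chain rule now gives $\mathrm{KL}(\bar P_+,Q)\le70\,nm\tau^6$. Pinsker's inequality and the triangle inequality complete the proof of (i).

(ii) If $v_1,v_2,\dots$ were played earlier in the ball, the posterior is normal with covariance
$$\Pi=\Big(\tau^{-2}I+(1-\tau^2)^{-1}\sum_lv_lv_l\T\Big)^{-1}$$
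under either hypothesis. Choose the length of $v$ so that $v\T\Pi v=\tau^2$. If all earlier $|v_l|\le2$, then $\Pi^{-1}\le(\tau^{-2}+16m/3)I\le3\tau^{-2}I$, and so $|v|\le\sqrt3$. By induction, $v$ can always be played. Now $U\sim N(0,1)$, so $z_i^-\sim N(0,1)$ given the past. Hence $\bar P_+=Q$.\fin

\pf{Proof of Theorem 3.2} Suppose first that $\max(s,s')>d/2$. H\"older balls are relatively compact in $C(M_0)$, so Theorem 3.1 applies along every sequence $P_n\in\cP_n(s,s')$. This gives (\ref{unif}), for $\widehat\beta$ if $s>d/2$ and for $\widetilde\beta$ if $s'>d/2$.

Now let $\bar s\le d/2$ and $h>0$. Use Lemma A.5(i) with $\theta=h/\sqrt n$ and $N=\lfloor c\,\theta^{-d/(2\bar s)}\rfloor$. If $c$ is small, independently of $h$, then (\ref{norm}) shows that both priors are supported in $\cP_n(s,s')$ for large $n$. Since $m\le1+Cn\theta^{d/(2\bar s)}$,
$$\mathrm{TV}(\bar P_+,\bar P_-)^2\le Ch^3n^{-1/2}+Ch^{3+d/(2\bar s)}\,n^{1/2-d/(4\bar s)} .$$
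For any estimator,
\begin{equation}\label{test}
\bar P_+(|\check\beta-\theta|\ge\theta)+\bar P_-(|\check\beta+\theta|\ge\theta)\ge1-\mathrm{TV}(\bar P_+,\bar P_-).
\end{equation}
If $\bar s<d/2$, the distance tends to $0$ for every $h$. This proves the last claim of the theorem, and that claim rules out (\ref{unif}).

If $\bar s=d/2$, the upper limit of the distance is at most $Ch^2$. Under (\ref{unif}), the probability of $\{\sqrt n\,\check\beta_n\le z\}$ under $\bar P_\pm$ would tend to $G(z\mp h)$. Thus $G(z+h)-G(z-h)\le Ch^2$ for all $z$ and all $h>0$. This makes $G$ constant, a contradiction.\fin

\pf{Proof of Theorem 3.3} For the lower bound, take $N=\lfloor(n/\log n)^{d/(2s+d)}\rfloor$ and $\theta=cN/n$. Then $m\tau^2\le4c$, so Lemma A.5(ii) applies when $c$ is small. With prior probability tending to one, $\max_j|\xi_j|\le3\tau\sqrt{\log n}$. On this event the right side of (\ref{norm}) is at most $C\sqrt c$, so the model lies in $\cP_n(s,s)$ when $c$ is small. The claim follows from (\ref{test}).

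For the upper bound, redefine $H$ by taking $\lambda=1$ and $\omega_\nu=1\{|\nu|\le R\}$, where $R=(n/\log n)^{1/(2s+d)}$. Use the estimator $X\T(I-H)y/X\T(I-H)X$. Put $B=nr_n(\log n)^{2s/(2s+d)}$. Then $\sqrt n\le B=o(n)$, and both $R^d\log n$ and $nR^{-2s}$ are of order $B$.

Let $e\in\{\eps,\eta\}$ and $f\in\{g,\phi\}$. By (\ref{logdet}) and the first claim of Lemma A.3, whose proof holds for any bounded $k$, we have $E(e\T He)\le CB$. By Jackson's approximation theorem, $f=f_1+f_2$ on $M_0$, where $f_1=\gamma\T k$ and $\sup|f_2|\le CR^{-s}$. By Parseval's identity we may take $|\gamma|\le C$. So (\ref{ridge}) gives $\bff\T(I-H)\bff\le CB$. Moreover,
$$e\T(I-H)\bff=e\T\bff_2-e\T H\bff_2+e\T(I-H)\bff_1=O_p(B),$$
where the three terms are bounded by the martingale property, Cauchy--Schwarz and (\ref{bal}), respectively. Expanding both products, we obtain
$$X\T(I-H)(\bg+\eps)=\eta\T\eps+O_p(B)=O_p(B),\qquad X\T(I-H)X=|\eta|^2+O_p(B).$$
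The error of the estimator is therefore $O_p(B/n)$, uniformly on $\cP_n(s,s)$.\fin

\end{document}
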